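# Tight Generalization Bounds for Knowledge Graph Encoders That Read Their Own Training Triplets

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing encoder for a knowledge graph uses its training triplets twice: as labeled examples, and as the edges along which messages travel. Lee, Hwang and Whang gave PAC-Bayesian bounds for ReED, a broad family of such models. According to these bounds, about $K^2Rd$ training triplets suffice, where $K$ is a norm-to-margin ratio, $R$ is the number of relations, and $d$ is the width. We determine how far this can be improved. On graphs with $n$ entities, the sample complexity of uniform margin bounds for ReED with at least four layers is
$$K^2R+n\min\{K,\sqrt{KR}\},$$
up to logarithms and powers of the depth. For one-hot features, this replaces $K^2Rn$. The second term measures how much of the training set the encoder can recognize in its input graph. It is attained by a single weight vector chosen before the data are drawn, and it shows that the earlier bounds fail for narrow models. For the ramp loss we determine the whole worst-case learning curve, which includes a regime of order $m^{-2/3}$ in the number $m$ of training triplets.

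## 1. Introduction

A knowledge graph stores facts as triplets $(h,r,t)$, and completing it amounts to deciding which further triplets are true. Models such as R-GCN [1] compute entity representations by passing messages along the known true triplets, and then score each candidate with a decoder.

Lee, Hwang and Whang [2] unified many such models in the ReED framework and stated generalization bounds of order $K\sqrt{Rd/m}$. The ratio $K$ grows exponentially with the depth. Their experiments mainly use one-hot features, for which $d$ is the number of entities. We ask which of these factors are necessary.

The answer depends on a feature of their setting: the diffusion matrices are built from the training set, so the classifier depends on the sample even when its weights are fixed. Practitioners know that this can cause overfitting [3, 4, 5]. To our knowledge, its worst-case statistical cost has not been determined. Our contributions are as follows.

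- We prove an upper bound for ReED that accounts for this dependence. It covers both decoders, sum and mean aggregators, and every graph. The width enters only through a logarithm.
- We prove matching lower bounds for R-GCN encoders with one-hot features. Their constants do not depend on the depth, so the exponential factors in [2] are necessary.
- We show that the cost per entity is $\min\{K,\sqrt{KR}\}$, and that it is incurred even when nothing is learned.
- We show that, for narrow models, the bounds of [2] fail at essentially every subquadratic density.

## 2. Triplet Classification with a Sampled Training Graph

We use the transductive setting of [2]. There are $n$ entities $\mathcal V$, $R$ relations $\mathcal R$, and a set $\mathcal E\subseteq\mathcal V\times\mathcal R\times\mathcal V$ of $N$ triplets. Each $e\in\mathcal E$ has a head $h_e$, a tail $t_e$, and a label $y_e$, equal to $1$ (true) or $0$ (false). The training set $\widehat{\mathcal E}$ is a uniformly random $m$-element subset of $\mathcal E$.

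A classifier with weights $w$ gives each triplet two scores, $f_w(e)[0]$ and $f_w(e)[1]$. Its margin is $\mu_w(e)=f_w(e)[y_e]-f_w(e)[1-y_e]$. For $\gamma>0$, the generalization error studied in [2] is
$$\operatorname{gen}(w)=\frac1N\sum_{e\in\mathcal E}\mathbb 1[\mu_w(e)\le0]-\frac1m\sum_{e\in\widehat{\mathcal E}}\mathbb 1[\mu_w(e)\le\gamma].$$
Let $\ell(x)=\min\{1,\max\{0,1-x\}\}$ be the ramp loss. Replacing both indicators by $\ell(\mu_w(e)/\gamma)$ defines $\operatorname{gen}_{\rm ramp}(w)$. We always have $\operatorname{gen}(w)\le\operatorname{gen}_{\rm ramp}(w)$.

**Notation.** Row $v$ of a matrix $H$ is $H[v]$, and $\mathbf 1$ is the all-ones column. Vector norms are Euclidean. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the spectral norm, the Frobenius norm and the largest absolute row sum. The letters $c,C$ denote positive absolute constants.

## 3. ReED and Its Norm-to-Margin Ratio

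Let $A_r[t,h]=1$ if $(h,r,t)$ is a true training triplet, and $A_r[t,h]=0$ otherwise. We allow three choices of the diffusion matrices $S_r$.

- The *sum* aggregator takes $S_r=A_r$.
- The *per-relation mean*, used in R-GCN, divides each nonzero row of $A_r$ by its sum.
- The *joint mean* divides each nonzero row $t$ of $A_r$ by the number of true training triplets with tail $t$.

Let $k_r$ be the largest value of $\|S_r\|_\infty$ over all subsets of $\mathcal E$ used as the training set. Put $\tau=1+\sum_rk_r$.

**Definition 3.1 (ReED [2]).** Starting from entity features $H^{(0)}$ and relation features $Z^{(0)}$, layer $l=1,\dots,L$ computes
$$Y_r^{(l)}=\psi(H^{(l-1)})W_r^{(l)}+\mathbf 1\,\psi(Z^{(l-1)}[r])U_r^{(l)},$$
$$H^{(l)}=\phi\Big(H^{(l-1)}W_0^{(l)}+\rho\Big(\sum_rS_rY_r^{(l)}\Big)\Big),\qquad Z^{(l)}=Z^{(l-1)}U_0^{(l)}.$$
With $H=H^{(L)}$, the score $f_w(h,r,t)[j]$ is
$$-\big\|H[h]W_r^{\langle j\rangle}+Z^{(L)}[r]U_r^{\langle j\rangle}-H[t]V_r^{\langle j\rangle}\big\|\qquad\text{or}\qquad H[h]\,U_r^{\langle j\rangle}H[t]^\top.$$
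These are the translational distance (TD) and semantic matching (SM) decoders, respectively.

Let $d$ bound all feature and representation dimensions. Let $\mathcal W_s$ be the set of weights in which every matrix has Frobenius norm at most $s$.

**Definition 3.2 (Norm-to-Margin Ratio).** We put $K=s(\tau s)^L/\gamma$ for the TD decoder and $K=s(\tau s)^{2L}/\gamma$ for the SM decoder.

For 1-Lipschitz activations and feature matrices of spectral norm at most one, Theorems 4.4 and 4.5 of [2] assert a bound of order $K\sqrt{Rd/m}$, up to logarithms and powers of $L$. We retain one factor of $s$ that appears in their proofs and is suppressed in their statements.

## 4. Tight Generalization Bounds for ReED

### 4.1 Why an Entity Term Is Needed

The transductive PAC-Bayesian theorem [6] used in [2] requires each hypothesis to be a function fixed independently of the sample. In Definition 3.1, a weight vector does not specify such a function, because $S_r$ depends on $\widehat{\mathcal E}$.

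**Example 4.1.** Take one relation, $2m$ entities, and the $2m$ true triplets $(v,r,v)$. Use one layer of width one, identity activations, $H^{(0)}=0$, $Z^{(0)}=1$ and $U_r^{(1)}=1$. Set $V_r^{\langle0\rangle}=1$ for TD, or $U_r^{\langle1\rangle}=1$ for SM, and set all other weights to zero. The margin is $1$ on training triplets and $0$ on the others. For $\gamma=1/2$, every sample therefore has $\operatorname{gen}(w)=1/2$, while the bounds of [2] tend to zero as $m\to\infty$.

This objection does not apply when the diffusion matrices are fixed in advance.

### 4.2 Upper Bound

We make two assumptions.

- **A.1** The activations act coordinatewise, are 1-Lipschitz, and vanish at zero.
- **A.2** The rows of $H^{(0)}$ and $Z^{(0)}$ have norm at most one.

ReLU, LeakyReLU, Tanh and the identity satisfy A.1. Assumption A.2 is weaker than a spectral norm bound of one.

**Theorem 4.2 (Generalization Bound with Sample-Dependent Diffusion).** Assume A.1 and A.2, and let $L\ge1$, $K\ge1$ and $0<\delta<1$. Put $\Lambda=L\ln(8nRd/\delta)$. For every knowledge graph, each of the three aggregators, and either decoder, with probability at least $1-\delta$, all $w\in\mathcal W_s$ satisfy
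$$\operatorname{gen}(w)\le\operatorname{gen}_{\rm ramp}(w)\le\Lambda^C\left[K\sqrt{\frac Rm}+\min\left\{\frac{Kn}m,\Big(\frac{n\sqrt{KR}}m\Big)^{2/3}\right\}\right].$$

The proof, in Appendix B, treats one relation and one range of degrees at a time. It approximates the encoder by one whose graph does not depend on the triplets under consideration, given about $k$ recorded numbers per entity. Entities with more influence on the scores receive more of these numbers. The unrecorded part is damped by $k^{-1/2}$ in the encoder and again in the decoder. Balancing the resulting error $Kn/(km)$ against the recording cost $\sqrt{kRn/m}$ gives the exponent $2/3$.

### 4.3 Lower Bounds

By the *R-GCN encoder* we mean the per-relation mean with $\phi=\mathrm{ReLU}$, $\rho=\psi=\mathrm{id}$, and all $U_0^{(l)},U_r^{(l)}$ equal to zero.

**Theorem 4.3 (Matching Lower Bounds).** There are $c,C>0$ such that the following holds with $T=\ln^C(8nR)$. Let
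$$L\ge4,\qquad R\ge2,\qquad s>0,\qquad n,m,K\ge T,\qquad m\le n^2R/T.$$
Use the R-GCN encoder with one-hot features and either decoder. For each statement below there is a knowledge graph with $n$ entities, $R$ relations and $N=2m$ triplets on which the statement holds with probability at least $1-1/n$. The margin $\gamma$ is determined by $K$ through Definition 3.2.

**(a)** Some $w\in\mathcal W_s$ satisfies
$$\operatorname{gen}(w)\ge c\min\Big\{1,\ \frac KT\sqrt{\frac Rm}\Big\}.$$

**(b)** One fixed $w\in\mathcal W_s$, independent of the sample, satisfies
$$\operatorname{gen}(w)\ge c\min\Big\{1,\ \frac{n\min\{K,\sqrt{KR}\}}{Tm}\Big\}.$$

**(c)** One fixed $w\in\mathcal W_s$, independent of the sample, satisfies
$$\operatorname{gen}_{\rm ramp}(w)\ge c\min\Big\{1,\ \frac{Kn}{Tm},\ \frac1T\Big(\frac{n\sqrt{KR}}m\Big)^{2/3}\Big\}.$$

The same statements hold with zero relation features and a suitable single column of entity features of norm one.

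Appendix C contains the proof. The idea of (b) is to give each tail, in each relation, $k$ groups of $q$ true triplets. The mean aggregator reveals which groups were oversampled. Declaring those groups true gains about $k\sqrt q$ training triplets.

One triplet moves the mean by about $1/(kq)$. Carrying $k$ channels through two Frobenius-bounded matrices costs a factor $k$, and one relation accounts for about a $1/R$ share of $\tau$. The margin is therefore reached when $K\approx Rk^2q$. The gain is then $\sqrt{K/R}$ for each of the $nR$ pairs of a tail and a relation.

### 4.4 Sample Complexity and Model Design

**Corollary 4.4 (Sample Complexity of ReED).** Let $m^*=K^2R+n\min\{K,\sqrt{KR}\}$ and $0<\varepsilon<1$.

1. Under the assumptions of Theorem 4.2, if $m\ge\Lambda^Cm^*/\varepsilon^2$, then $\sup_{w\in\mathcal W_s}\operatorname{gen}(w)\le\varepsilon$ with probability at least $1-\delta$.
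2. In the range of Theorem 4.3, if $m\le m^*/(2T^2)$, then on some graph $\sup_{w\in\mathcal W_s}\operatorname{gen}(w)\ge c$ with probability at least $1-1/n$.

*Proof.* The first claim follows by substitution in Theorem 4.2. For the second, one of the two terms of $m^*$ is at least $T^2m$, so Theorem 4.3(a) or (b) applies. ∎

For the ramp loss, parts (a) and (c) match Theorem 4.2, capped at one, throughout the range of Theorem 4.3. For $\operatorname{gen}$ itself, parts (a) and (b) do so whenever $K\le R$.

With one-hot features, the sufficient sample size falls from $K^2Rn$ to $m^*$, and no further polynomial improvement is possible. The examples have $\tau\ge3$ and lose nothing as $L$ grows. Hence neither $(\tau s)^L$ for TD nor $(\tau s)^{2L}$ for SM is an artifact of the analysis.

For narrow models the correction goes in the other direction. Take $L=4$, $R=2$, $K=T$ and the single feature column in (b). The construction then has polylogarithmic width, so [2] predicts an error of order $m^{-1/2}$, up to logarithms. The actual error is at least $\min\{1,n/m\}$, up to logarithms. This contradicts the prediction whenever $\operatorname{polylog}(n)\le m\le n^2/\operatorname{polylog}(n)$.

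Finally, the weights in (b) are not learned. Counting learnable parameters, as in the argument for parameter sharing in [2], therefore cannot by itself control the error.

## 5. Related Work and Discussion

Overfitting caused by target links in the input graph was addressed in SEAL [3], FakeEdge [4] and SpotTarget [5]. The last of these shows that low-degree nodes are the most affected. These works do not give uniform generalization rates.

One can avoid the dependence on the sample by treating all entity representations as free parameters. For one relation and a bilinear decoder, max-norm bounds [7] then require about $K^2n$ triplets. Chen, Wang and He [8] allow any bounded encoder and obtain a rate of order $\sqrt{d/n}$ from about $n^2$ node pairs in a block model, which corresponds to $nd$ parameters. For one relation, Theorem 4.2 reduces the cost per entity from $K^2$ or $d$ to $\sqrt K$.

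Jiao et al. [9] compare risks on the observed and complete graphs through an upper bound involving the spectral distance between them. The transductive bounds of Vasileiou, Stoll and Morris [10] assume a uniformly stable algorithm. Hwang, Lee and Whang [11] relate stability to generalization for inductive subgraph reasoning. Lower bounds are known for graph-level tasks [12] and for graph- and node-level tasks [13], where the training labels are not themselves the input edges.

Several of our ingredients are borrowed. Lemma B.1 adapts the exponential-moment peeling of Golowich, Rakhlin and Shamir [14]. The smoothed degree weights in Lemma B.2 follow an idea from matrix completion [15]. Truncating singular values is a standard compression device [16]. The new steps are the comparison with reference encoders, the allocation of rank by influence, and the lower-bound construction.

## 6. Conclusion and Future Work

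We determined the sample complexity of uniform margin bounds for ReED, together with its worst-case learning curve under the ramp loss. Reading the training graph costs $\min\{K,\sqrt{KR}\}$ triplets per entity.

We have not optimized logarithms or powers of $L$, and we do not retain the factor $1-m/N$ of [2]. The lower bounds use at least four layers and the per-relation mean, and they do not describe which weights gradient descent finds. When $K>R$, the decay of $\operatorname{gen}$ beyond the threshold $m^*$ remains open between Theorem 4.3(b) and Theorem 4.2.

## Appendix A. Standard Tools

Let $p=m/N$. Let $\epsilon_e$ be independent Bernoulli($p$) variables, put $\zeta_e=\epsilon_e-p$, and let $\sigma_e$ be independent uniform signs. Both proofs use the training set $\{e:\epsilon_e=1\}$ and then apply (T1).

**(T1) Conditioning.** The event $\sum_e\epsilon_e=m$ has probability at least $1/(N+1)$, because $m$ is a mode. Passing to sampling without replacement therefore multiplies failure probabilities by at most $N+1$.

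**(T2) Symmetrization and contraction** [17, Lemma 6.3 and the proof of Theorem 4.12]. Let $G$ be convex and nondecreasing, and let $x$ range over a bounded set. For 1-Lipschitz functions $g_e$ with $g_e(0)=0$,
$$\mathbb EG\Big(\sup_x\sum_e\zeta_ex_e\Big)\le\mathbb EG\Big(2\sup_x\sum_e\sigma_e\epsilon_ex_e\Big),$$
$$\mathbb EG\Big(\sup_x\sum_e\sigma_eg_e(x_e)\Big)\le\mathbb EG\Big(\sup_x\sum_e\sigma_ex_e\Big).$$
When $G$ is the identity, the condition $g_e(0)=0$ is unnecessary.

**(T3) Matrix Bernstein** [18, Theorem 1.6]. Suppose an $n\times n$ matrix $X$ has independent centered entries in $[-1,1]$, and the variances in each row and each column sum to at most one. Then $\mathbb P(\|X\|_2\ge x)\le2n\exp(-x^2/(2+2x/3))$.

**(T4) Talagrand's inequality** [19, Theorem 1.1]. For a fixed $\mathcal G\subseteq[0,1]^F$, let $X=\sup_{g\in\mathcal G}\sum_{e\in F}(p-\epsilon_e)g_e$. With probability at least $1-e^{-x}$, we have $X\le C(\mathbb EX+\sqrt{p|F|x}+x)$.

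**(T5) Khintchine's inequality** [20]. We have $\mathbb E|\sigma_1+\dots+\sigma_u|\ge\sqrt{u/2}$.

## Appendix B. Proof of Theorem 4.2

Write $a\lesssim b$ for $a\le\Lambda^Cb$. Call such an estimate *likely* if, for any prescribed constant $C'$, the exponent $C$ can be chosen so that the estimate fails with probability at most $\delta(8nRL)^{-C'}$. Polynomially many likely estimates can be combined. They also survive (T1), since $N\le n^2R$.

We may assume $K^2\le m$, since otherwise the bound is trivial. We may also assume $s=1$. To see this, divide the weights by $s$ and the representations at layer $l$ by $s^l$, and rescale $\gamma$. Each activation $g$ becomes $x\mapsto g(bx)/b$ for a layer-dependent $b>0$, which preserves A.1.

By induction, the rows of $Z^{(l)}$ then have norm at most $1$, and those of $H^{(l)}$ have norm at most $2\tau^l-1$.

### B.1 Reference Encoders

A symmetric convex set $\mathcal B\subseteq[-1,1]^{\mathcal V}$ is *$M$-tame* if, for all $\lambda\ge0$ and all sequences of entities $v_1,\dots,v_u$,
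$$\mathbb E\sup_{z\in\mathcal B}\exp\Big(\lambda\sum_{i\le u}\sigma_iz(v_i)\Big)\le Me^{\lambda^2u}.\tag{1}$$
A family of matrices has *size $a$ over $\mathcal B$* if every member has columns $\alpha_iz_i$ with $z_i\in\mathcal B$, $\alpha_i\ge0$ and $\sum_i\alpha_i^2\le a^2$. Its rows then have norm at most $a$.

Fix nonnegative matrices $\bar S_r$ with $\|\bar S_r\|_\infty\le k_r$, and matrices $J^{(l)}$ whose rows have norm at most $4\tau^l$. They define the *reference encoder*
$$\bar H^{(l)}=\phi\Big(\bar H^{(l-1)}W_0^{(l)}+\rho\Big(\sum_r\bar S_r\bar Y_r^{(l)}+J^{(l)}B^{(l)}\Big)\Big),\qquad\bar H^{(0)}=H^{(0)}.$$
Here $\bar Y_r^{(l)}$ is computed from $\bar H^{(l-1)}$ as in Definition 3.1. The weights range over $\mathcal W_1$, and the additional weights range over $\|B^{(l)}\|_F\le1$.

**Lemma B.1.** For each reference encoder there is an $M$-tame set $\mathcal B\ni\mathbf 1$ with $\ln M\lesssim1$ such that, for $1\le l\le L$, the families $\bar H^{(l)}$ and $\bar Y_r^{(l)}$ have sizes $\lesssim\tau^l$ and $\lesssim\tau^{l-1}$ over $\mathcal B$, respectively.

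*Proof.* We use five rules.

*Inputs.* Let $X$ be fixed, with rows of norm at most one. The family $\{XW:\|W\|_F\le1\}$ has size $1$ over $\{Xb:\|b\|\le1\}$, and this set is $2$-tame. Indeed, $\|\sum_i\sigma_iX[v_i]\|$ has mean at most $\sqrt u$ and changes by at most $2$ when one sign changes. The left side of (1) is thus at most $e^{\lambda\sqrt u+\lambda^2u/2}\le2e^{\lambda^2u}$.

*Weights.* Right multiplication by matrices of Frobenius norm at most one preserves the size and the set, by Cauchy–Schwarz and convexity.

*Diffusion.* Let $S$ be fixed and nonnegative, with $\|S\|_\infty\le1$. Then $S\mathcal B$ is $M$-tame. Indeed, $(Sz)(v_i)$ is the expectation of $z$ at a random entity, with the missing probability assigned the value zero. Jensen's inequality gives (1).

*Sums.* The convex hull of an $M$-tame set and an $M'$-tame set is $(M+M')$-tame. Over this hull, sizes add when families are added.

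*Activations.* Let $g$ satisfy A.1. Round each $\alpha_i$ up to a positive multiple $\beta_i$ of $a/(L\sqrt d)$. Then $\|\beta\|\le(1+1/L)a$, and at most $2L\sqrt d$ values of $\beta_i$ can occur. With $g_\beta(x)=g(\beta x)/\beta$, we have $g(\alpha_iz_i)\in\beta_i\,g_{\beta_i}(\mathcal B)$. By (T2), the symmetric convex hull of these sets $g_\beta(\mathcal B)$ is $4L\sqrt d\,M$-tame.

Start with $a_0=1$ and $M_0=2$, using the input rule in the first layer. The rules give
$$a_l\le(1+1/L)^3(\tau a_{l-1}+5\tau^l),\qquad M_l\le(4L\sqrt d)^3(R+1)(M_{l-1}+2).$$
Hence $a_l\le e^3(1+5l)\tau^l$ and $\ln M_l\lesssim1$. The messages at layer $l$ have size at most $2a_{l-1}+1$. Take $\mathcal B$ to be the convex hull of all the sets used. ∎

For any set of triplets $F$ and any entities $v_e$, optimizing $\lambda$ in (1) gives
$$\mathbb E\sup_{z\in\mathcal B}\sum_{e\in F}\sigma_e\epsilon_ez(v_e)\le2\sqrt{p|F|\ln M}.\tag{2}$$
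If $u=p|F|\ge1$, it is also likely that
$$\sup_{z\in\mathcal B}\Big|\sum_{e\in F}\zeta_ez(v_e)\Big|\lesssim\sqrt u.\tag{3}$$
Indeed, by (T2) and (1), the exponential moment of the left side at $\lambda=1/(2\sqrt u)$ is at most $M\,\mathbb E\exp(\sum_{e\in F}\epsilon_e/u)\le e^2M$.

The next estimate holds for arbitrary bounded representations.

**Lemma B.2.** Let the triplets in $F$ share a relation. Let $F_t$ be those with tail $t$, and put $D_t=p|F_t|$. Let $\xi_e$ be independent and centered, with $|\xi_e|\le1$ and $\mathbb E\xi_e^2\le p$. Define
$$\Xi^2=\sup_Y\sum_t\frac1{1+D_t}\Big\|\sum_{e\in F_t}\xi_eY[h_e]\Big\|^2,$$
where $Y$ ranges over matrices with rows of norm at most one. Then $\mathbb E\Xi\lesssim\sqrt n$, and $\Xi\lesssim\sqrt n$ is likely.

*Proof.* Put $b_h=1+\sum_{e\in F:h_e=h}p/(1+D_{t_e})$, so that $\sum_hb_h\le2n$. Let $X[t_e,h_e]=\xi_e/\sqrt{(1+D_{t_e})b_{h_e}}$, with all other entries zero. This matrix satisfies the hypotheses of (T3), and
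$$\Xi=\sup_Y\|X\operatorname{diag}(b)^{1/2}Y\|_F\le\sqrt{2n}\,\|X\|_2.\qquad∎$$

### B.2 Approximating the Encoder

We partition $\mathcal E$ into *classes*. For each relation $r$, the false triplets form one class. For the true triplets, let $D_t$ be $p$ times the number of true triplets with relation $r$ and tail $t$. For each $D=2,4,8,\dots$, the triplets whose tails satisfy $D\le D_t<2D$ form a class. Those with $D_t<2$ form one more class, for which we put $D=1$. Each relation has at most $2+\log_2n$ nonempty classes.

Fix a class $F$ with relation $r$, and **condition on all $\epsilon_e$ with $e\notin F$**. Put
$$m_F=p|F|,\qquad\theta=k_r/\tau,\qquad\omega_v=1+p\,|\{e\in F:v\in\{h_e,t_e\}\}|,$$
and write $\|\Delta\|_\omega^2=\sum_v\omega_v\|\Delta[v]\|^2$. For a class of true triplets, $\sum_v\omega_v\le5nD$.

**Lemma B.3.** For each integer $0\le k\le n$ there is a list of at most $\exp(\Lambda^Cnk)$ reference encoders, independent of $(\epsilon_e)_{e\in F}$, for which the following is likely. For every $w\in\mathcal W_1$, some output $\bar H^{(L)}$ of an encoder in the list satisfies
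$$\|H^{(L)}-\bar H^{(L)}\|_\omega\lesssim\theta\tau^L\sqrt{n/(k+1)}.$$

*Proof.* False triplets do not enter the diffusion matrices, so for a false class we take $\bar S=S$ and $J=0$. Now let $F$ be a class of true triplets. The reference encoder will use the same weights $w$, and we write $\Delta^{(l)}=H^{(l)}-\bar H^{(l)}$.

We need an identity for means. Let $a$ be the weighted mean of $b\ge0$ vectors of weight one and of vectors $x_e$, $e\in F_t$, of weights $\epsilon_e$. An empty mean is zero. Let $\bar a$ be the same mean with each $\epsilon_e$ replaced by $p$. Clearing denominators gives
$$a-\bar a=\frac1{b+D_t}\sum_{e\in F_t}\zeta_e(x_e-a).\tag{4}$$

**Case $k=0$.** Take $J=0$. Define $\bar S$ by replacing each $\epsilon_e$, $e\in F$, by $p$ in the numerators and denominators of the aggregator. Only rows belonging to tails of $F$ change. We claim it is likely that, for all $t,l,w$,
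$$\Big\|\sum_{r'}(S_{r'}-\bar S_{r'})[t]\,\bar Y_{r'}^{(l)}\Big\|\lesssim\frac{k_r\tau^{l-1}}{\sqrt D}.\tag{5}$$

For the sum and the per-relation mean, only $r'=r$ contributes. For the joint mean, the left side is the distance between two means of messages. For either mean, $k_r=1$. When $D=1$, the claim therefore follows from the row bounds on the messages.

When $D\ge2$, apply (3) to $F_t$ and use Lemma B.1. Uniformly in $w$, this gives
$$\Big\|\sum_{e\in F_t}\zeta_e\bar Y_r^{(l)}[h_e]\Big\|\lesssim\tau^{l-1}\sqrt D,\qquad\Big|\sum_{e\in F_t}\zeta_e\Big|\lesssim\sqrt D.$$
Now (5) follows from (4) for the means, and from $k_r\ge D$ for the sum.

Decompose $SY-\bar S\bar Y=S(Y-\bar Y)+(S-\bar S)\bar Y$. By A.1 and (5),
$$\max_v\|\Delta^{(l)}[v]\|\le\tau\max_v\|\Delta^{(l-1)}[v]\|+\Lambda^C\theta\tau^l/\sqrt D.$$
Unrolling this recursion and using $\sum_v\omega_v\le5nD$ proves the case.

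**Case $k\ge1$.** First record the counts $\sum_{e\in F_t}\epsilon_e$ for all $t$. There are at most $(n+1)^n$ possibilities. Let $\bar S$ be the conditional expectation of $S$ given these counts. Then $\bar S_{r'}=S_{r'}$ for $r'\ne r$. For a tail $t$ of $F$, the row $\bar S_r[t]$ spreads the mass of $S_r[t]$ uniformly over the heads of $F_t$. In particular, $(S_r-\bar S_r)\mathbf 1=0$.

By (4) with $b=0$ and Lemma B.2, it is likely that
$$\|(S_r-\bar S_r)Y\|_F\lesssim k_r\sqrt{n/D}\tag{6}$$
for every $Y$ with rows of norm at most one. For $D=1$, this bound holds deterministically.

Next we allocate ranks. The matrix $P=(I+\sum_{r'}\bar S_{r'})/\tau$ is nonnegative and has row sums at most one. Viewing $\omega$ as a row vector, define
$$\nu^{(l)}=\omega P^{L-l},\qquad i_{l,v}=\lfloor k\nu_v^{(l)}/D\rfloor.$$
These numbers depend only on the recorded counts, and $\sum_vi_{l,v}\le5nk$.

By the singular value decomposition, write $W_r^{(l)}=O^{(l)}B^{(l)}$, where $O^{(l)}$ is orthogonal and $B^{(l)}$ has orthogonal rows of nonincreasing norm. Since $\|B^{(l)}\|_F\le1$, its $i$-th row has norm at most $i^{-1/2}$. Put
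$$G^{(l)}=(S_r-\bar S_r)\,\psi(H^{(l-1)})\,O^{(l)}.$$
Its rows have norm at most $4\theta\tau^l$, and (6) gives $\|G^{(l)}\|_F\lesssim\theta\tau^l\sqrt{n/D}$. Moreover, $(S_r-\bar S_r)Y_r^{(l)}=G^{(l)}B^{(l)}$.

Define $J^{(l)}[v]$ by keeping the first $i_{l,v}$ entries of $G^{(l)}[v]$, or all of them if there are fewer. Round these toward zero to multiples of $\theta\tau^l/\sqrt{Dk}$, and set the remaining entries to zero. For each choice of counts, there are at most $(8\sqrt{Dk}+1)^{5nkL}$ possibilities for $J$. Listing all possible counts and all such $J$ gives a list of the required length.

The residual $x_v^{(l)}=\|(G^{(l)}-J^{(l)})[v]\,B^{(l)}\|$ satisfies
$$x_v^{(l)}\le\frac{\|G^{(l)}[v]\|}{\sqrt{i_{l,v}+1}}+\frac{\theta\tau^l}{\sqrt{Dk}}.$$
Since $\nu_v^{(l)}/(i_{l,v}+1)\le D/k$ and $\sum_v\nu_v^{(l)}\le5nD$, we obtain
$$\sum_v\nu_v^{(l)}\big(x_v^{(l)}\big)^2\lesssim\theta^2\tau^{2l}n/k.\tag{7}$$

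This time decompose $SY-\bar S\bar Y=\bar S(Y-\bar Y)+(S-\bar S)Y$. The column $u^{(l)}$ of row norms of $\Delta^{(l)}$ then satisfies $u^{(l)}\le\tau Pu^{(l-1)}+x^{(l)}$ entrywise. Hence
$$\|\Delta^{(L)}\|_\omega\le\sum_l\tau^{L-l}\|P^{L-l}x^{(l)}\|_\omega.$$
By Jensen's inequality, $\|P^{L-l}x^{(l)}\|_\omega^2$ is at most the left side of (7). This proves the lemma. ∎

### B.3 Complexity of the Decoders

For $\mathcal F\subseteq\mathbb R^F$, write $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_{e\in F}\sigma_e\epsilon_ef_e$.

**Lemma B.4.** Fix a reference encoder and $b,\beta\ge0$. Let $H$ range over matrices with rows of norm at most $2\tau^L$ such that $\|H-\bar H\|_\omega\le b\tau^L$ for some output $\bar H$ of that encoder. According to the decoder, let $\mathcal F$ consist of the vectors
$$f_e=\|H[h_e]W+u-H[t_e]V\|\qquad\text{or}\qquad f_e=H[h_e]UH[t_e]^\top.$$
Here $\|u\|\le1$, and $W,V,U$ have Frobenius norm at most one and spectral norm at most $\beta$. Then
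$$\mathfrak R(\mathcal F)/\gamma\lesssim K(\sqrt{m_F}+\beta b\sqrt n).$$

*Proof.* By monotonicity we may assume $b,\beta>0$. Put $\Delta=H-\bar H$, and take the set $\mathcal B$ and the size $a\lesssim\tau^L$ from Lemma B.1.

*TD decoder.* Let $\mathcal K$ be the set of vectors
$$e\mapsto az(h_e)+az'(t_e)+x+\beta b\tau^L\big(y(h_e)+y'(t_e)\big),$$
where $z,z'\in\mathcal B$, $|x|\le1$, and $y,y'\in\mathbb R^{\mathcal V}$ satisfy $\|y\|_\omega,\|y'\|_\omega\le1$. By Cauchy–Schwarz,
$$\mathbb E\sup_y\sum_e\sigma_e\epsilon_ey(h_e)\le\Big(\sum_v\frac{p\,|\{e\in F:h_e=v\}|}{\omega_v}\Big)^{1/2}\le\sqrt n,$$
and the same holds for tails. Together with (2), this gives $\mathfrak R(\mathcal K)\lesssim\tau^L(\sqrt{m_F}+\beta b\sqrt n)$.

Let $g$ be a standard Gaussian column vector. The vector $e\mapsto(H[h_e]W+u-H[t_e]V)g$ belongs to $\lambda(g)\mathcal K$, where
$$\lambda(g)=\|Wg\|+\|Vg\|+|ug|+\frac{\|\Delta Wg\|_\omega+\|\Delta Vg\|_\omega}{\beta b\tau^L}.$$
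The norm assumptions give $\mathbb E\lambda(g)\le5$. We have $\|x\|=\sqrt{\pi/2}\,\mathbb E|xg|$ for every row vector $x$, and $0\in\mathcal K$. Therefore
$$\sum_e\sigma_e\epsilon_ef_e\le5\sqrt{\pi/2}\,\sup_{\kappa\in\mathcal K}\sum_e\sigma_e\epsilon_e|\kappa_e|.$$
Contraction removes the absolute values, and $K=\tau^L/\gamma$ gives the claim.

*SM decoder.* Expand
$$f_e=\bar H[h_e]U\bar H[t_e]^\top+\bar H[h_e]U\Delta[t_e]^\top+\Delta[h_e]UH[t_e]^\top.$$
We have $\sum_{i,i'}\alpha_i\alpha_{i'}|U[i,i']|\le a^2$. Thus the first term lies in $a^2$ times the convex hull of the vectors $e\mapsto z(h_e)z'(t_e)$, with $z,z'\in\mathcal B$. Write $zz'=((z+z')^2-(z-z')^2)/4$. The function $x^2/4$ is 1-Lipschitz on $[-2,2]$, so (T2) and (2) bound the contribution of this term by $\lesssim\tau^{2L}\sqrt{m_F}$.

For the second term, group the triplets by tail. Cauchy–Schwarz bounds its signed sum by $\|\Delta U^\top\|_\omega\,a\,\Xi$, where $\Xi$ is as in Lemma B.2 with $\xi_e=\sigma_e\epsilon_e$. Its contribution is therefore $\lesssim\beta b\tau^{2L}\sqrt n$. The third term is handled in the same way with heads and tails exchanged. Finally, $K=\tau^{2L}/\gamma$. ∎

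### B.4 Completing the Proof

Fix $0\le k\le n$. We separate the leading singular directions from each of the two scores.

For TD, let $\Pi$ be the orthogonal projection onto the span of the top $k$ right singular vectors of $W$ and of $V$. The score is $-\sqrt{b_e^2+f_e^2}$, where $b_e$ and $f_e$ are the norms of $H[h_e]W+u-H[t_e]V$ after applying $\Pi$ and $I-\Pi$, respectively. For SM, split $U$ into its best rank-$k$ approximation and a remainder. The score is then $b_e+f_e$.

In both cases the score is 1-Lipschitz in each of $b_e$ and $f_e$. Also, $f$ has the form in Lemma B.4 with $\beta=(k+1)^{-1/2}$.

The number $b_e$ is the distance or inner product between vectors $x_{h_e},x'_{t_e}\in\mathbb R^{2k}$ of norm at most $3\tau^L$. Round these $2n$ vectors to a net of that ball with mesh $\tau^L/(6KN)$. This changes $b_e$ by at most $\gamma/N$ and leaves at most $\exp(\Lambda^Cnk)$ possibilities for $(b_e)$.

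On the event of Lemma B.3, every loss vector $(\ell(\mu_w(e)/\gamma))_{e\in F}$ is consequently within $2/N$, entrywise, of a member of one of $\exp(\Lambda^Cnk)$ sets $\mathcal G\subseteq[0,1]^F$. Each set is specified by a reference encoder and by the rounded $(b_e)$ for both scores, so the collection of sets does not depend on $(\epsilon_e)_{e\in F}$. Contraction and Lemma B.4 give
$$\mathfrak R(\mathcal G)\lesssim K\sqrt{m_F}+\frac{\theta Kn}{k+1}.$$

Let $\Gamma_F=\sup_w\sum_{e\in F}(p-\epsilon_e)\ell(\mu_w(e)/\gamma)$. Symmetrization, (T4) and a union bound over the sets $\mathcal G$ make it likely that
$$\Gamma_F\lesssim K\sqrt{m_F}+\frac{\theta Kn}{k+1}+\sqrt{m_F(nk+1)}+nk+1.$$
We always have $\Gamma_F\le m_F$, and $\min\{m_F,x\}\le\sqrt{m_Fx}$. Since $K\ge1$, it follows that
$$\Gamma_F\lesssim K\sqrt{m_F}+\frac{\theta Kn}{k+1}+\sqrt{m_Fnk}.$$

This bound does not involve the variables on which we conditioned, so it is likely for all classes at once. We have $\sum_F\sqrt{m_F}\lesssim\sqrt{Rm}$ and $\sum_rk_r/\tau\le1$. Summing over the classes and applying (T1) yields
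$$\sup_w\operatorname{gen}_{\rm ramp}(w)\lesssim K\sqrt{\frac Rm}+\frac{Kn}{(k+1)m}+\sqrt{\frac{kRn}m}.$$
Choose $k=\lfloor(K^2n/(Rm))^{1/3}\rfloor$, which is at most $n$. Each of the last two terms is then at most $\min\{Kn/m,(n\sqrt{KR}/m)^{2/3}\}$. ∎

## Appendix C. Proof of Theorem 4.3

By homogeneity we take $s=1$. Put $\Lambda_0=\ln(8nR)$, $T_0=\Lambda_0^{C_0}$ and $T=T_0^3$. The constant $C_0$ is chosen sufficiently large compared with every exponent $C$ below, none of which depends on $C_0$. Here $p=1/2$.

It suffices to use a single unit column $x$ of entity features. For one-hot features, replace each first-layer matrix $W$ by $xW$, which has the same Frobenius norm.

### C.1 Giving Entities Orthogonal Addresses

We need $k$ groups of entities with orthogonal representations. Assigning these directly from one-hot features would lose a power of $k$ to the Frobenius constraint. The following construction loses only logarithms.

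Let $2\le R_0\le R$ be even, let $k=2^j\ge2$, and let $q\ge1$ satisfy $T_0kq\le n$. Only $R_0$ *active* relations will have true triplets, so $\tau=1+R_0$. Put $\lambda=\lceil10\Lambda_0\rceil$, and create four levels of disjoint groups of entities:

- groups $V_i^0$ and $V_i^1$ of size $\lambda$, for $1\le i\le j+1$;
- groups $V_\xi^2$ of size $\lambda$ and $V_\xi^3$ of size $q$, for $\xi\in\{0,1\}^j$.

A *bundle* $A\to B$ in relation $r$ is the set of true triplets $A\times\{r\}\times B$. For each active relation, include the following bundles:

- $V_i^0\to V_i^0$;
- $V_i^0\to V_i^1$ for the first half of the active relations, and $V_1^0\to V_i^1$ for the second half;
- $V_i^1\to V_\xi^2$ whenever $i=j+1$ or $\xi_i=0$;
- $V_\xi^2\to V_\xi^3$.

This *address graph* has at most $n/4$ entities and at most $\Lambda_0^CR_0kq$ triplets. Call a sample *good* if, in every bundle, every tail retains at least one triplet. This fails with probability at most $n^2R\,2^{-\lambda}$, which is below $1/(4n)$ even after (T1).

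**Lemma C.1.** There are encoder weights in $\mathcal W_1$ with $\|W_r^{(L)}\|_F\le1/2$, a matrix $P$ with $k$ columns and $\|P\|_2\le1$, and numbers $\tau^l\Lambda_0^{-C}\le c_l\le2\tau^l$, such that every good sample satisfies
$$H^{(l)}[v]\,P=c_l\,\mathbf e_\xi\qquad(v\in V_\xi^3,\ l\in\{L-1,L\}).$$
Here $\mathbf e_\xi$ is a standard basis vector of $\mathbb R^k$. The identity is unaffected by adding false triplets, or true triplets whose tails lie outside the address graph.

*Proof.* Let $x$ equal $i/\nu$ on $V_i^0$ and zero elsewhere, where $\nu\le\Lambda_0^C$ normalizes $x$. In the first $L-4$ layers, use width one and $W_0=W_r=1$. Then $H^{(L-4)}$ equals $\tau^{L-4}i/\nu$ on $V_i^0$.

On levels $0,1,2,3$, respectively, define the target vectors
$$z^0=i,\qquad z^1=\big((i-a)_+\big)_{0\le a\le j+2},\qquad z^2=(1,\xi),$$
$$z^3=k^{-1/2}\big((\langle\xi,\xi'\rangle-a)_+\big)_{\xi'\in\{0,1\}^j,\ -1\le a\le j+1}.$$
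Put $z^{-1}=z^0$. We construct matrices $M_r^g$ of Frobenius norm at most $\Lambda_0^C$ such that, on level $g$,
$$z^g=\mathrm{ReLU}\Big(\frac1{R_0}\sum_{r\text{ active}}S_rz^{g-1}M_r^g\Big).\tag{8}$$
We use the following identity for integers $i,a$:
$$\mathbb 1[i=a]=(i-a+1)_+-2(i-a)_++(i-a-1)_+.\tag{9}$$

- For $g=0$, take $M_r^0=1$.
- For $g=1$, take $M_r^1=2(1,\dots,1)$ on the first half of the relations and $M_r^1=-2(0,1,\dots,j+2)$ on the second.
- For $g=2$, identity (9) expresses the indicator vector of $i$ linearly in $z^1$. Averaging these indicators over neighbors and relations gives a probability vector $\pi$. We have $\pi_i=0$ if $\xi_i=1$, and $\pi_i\ge1/((j+1)\lambda)$ if $\xi_i=0$. Hence $1=\sum_a\pi_a$ and $\xi_i=(\sum_a\pi_a-(j+1)\lambda\pi_i)_+$, as required.
- For $g=3$, use the columns $k^{-1/2}(-a,\xi')^\top$. Their squared norms sum to $O(j^3)$.

In the last four layers, set $W_0=0$ and use four blocks of coordinates. Let $W_r$ map block $\max\{g-1,0\}$ to block $g$ by $M_r^g/\beta$, where $\beta\le\Lambda_0^C$ is chosen so that $\|W_r\|_F\le1/2$. At layer $L-4$ only block $0$ exists, so we omit the other rows of $W_r^{(L-3)}$. By (8) and induction, for $l\ge L-4+g$, block $g$ on level $g$ equals
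$$\nu^{-1}\tau^{L-4}(R_0/\beta)^{l-L+4}\,z^g.$$

Finally, apply (9) to $z^3$ and sum over $0\le a\le j$ with signs $(-1)^a$. The result is $k^{-1/2}((-1)^{\langle\xi,\xi'\rangle})_{\xi'}$, which is row $\xi$ of the orthogonal Hadamard matrix. Multiplying by the transpose of that matrix gives $\mathbf e_\xi$. The composite linear map has spectral norm at most $4\sqrt{j+1}$. Dividing it by this number defines $P$. The upper bound on $c_l$ follows from the row bound on $H^{(l)}$. ∎

### C.2 Decoders and Padding

For each relation we will choose a matrix $Q_r$ with $k$ columns and $\|Q_r\|_F\le1$. For SM, set $U_r^{\langle1\rangle}=PQ_r^\top$. For TD, set $W_r^{\langle0\rangle}=W_r^{\langle1\rangle}=P/\sqrt k$ and $V_r^{\langle1\rangle}=-V_r^{\langle0\rangle}=Q_r$. The remaining decoder matrices are zero. All these matrices have Frobenius norm at most one.

Consider a triplet $(h,r,t)$ with $h\in V_\xi^3$, and put $y=H^{(L)}[t]Q_r$. For SM, the difference $f_w[1]-f_w[0]$ equals $c_Ly_\xi$. For TD, with $a=c_L/\sqrt k$, it equals
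$$\|a\mathbf e_\xi+y\|-\|a\mathbf e_\xi-y\|=\frac{4a\,y_\xi}{\|a\mathbf e_\xi+y\|+\|a\mathbf e_\xi-y\|}.$$
Both constructions below have $\|y\|\le2\tau^L/\sqrt k$. For either decoder, it follows that
$$\frac{f_w[1]-f_w[0]}\gamma=\kappa\,K\tau^{-L}y_\xi\qquad\text{for some }\kappa\ge\Lambda_0^{-C}.\tag{10}$$

At least half the entities will be unused and will have zero final representation. We pad $\mathcal E$ to exactly $2m$ triplets with false triplets whose tails are unused. There are enough of these because $m\le n^2R/T$, and they all have margin zero.

When $\sum_e\epsilon_e=m$, we have
$$m\operatorname{gen}(w)=\sum_e\Big(\epsilon_e\mathbb 1[\mu_w(e)>\gamma]-\tfrac12\mathbb 1[\mu_w(e)>0]\Big),$$
$$m\operatorname{gen}_{\rm ramp}(w)=\sum_e\big(\epsilon_e-\tfrac12\big)\big(1-\ell(\mu_w(e)/\gamma)\big).$$
Triplets with nonpositive margin contribute zero to both sums. Each triplet of the address graph contributes at least $-1$.

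### C.3 Proof of Part (a)

Put $R_0=2$, $R'=\min\{R,\lfloor m/T_0^2\rfloor\}$ and $z=\sqrt{m/R'}$. The hypotheses give $T_0\le z\le n/T_0$. Let $k$ be the largest power of two not exceeding $\min\{z,K/T_0\}$, and let $q=\lfloor z/k\rfloor$. Then $k\ge T_0/2$ and $T_0kq\le n$.

In each of $R'$ relations, add all triplets between entities of level $3$, labeled false. These form $R'k^2$ cells $V_\xi^3\times\{r\}\times V_{\xi'}^3$ of size $q^2$, with at most $m$ triplets in total. The address graph also has at most $m$ triplets.

For a sign matrix $\Sigma_r\in\{\pm1\}^{k\times k}$, take $Q_r=P\Sigma_r^\top/k$. On the cell above, $y_\xi=c_L\Sigma_r[\xi,\xi']/k$. By (10) and $K\ge T_0k$, we can give every cell a margin of either sign, with absolute value greater than $\gamma$.

Let $X$ be the number of training triplets in a cell minus $q^2/2$. Make its margin positive exactly when $X>0$. The cell then contributes $X_+$, whose mean is at least $q/6$ by (T5).

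These contributions are independent and sub-Gaussian at scale $O(q)$. Their sum is at least $R'k^2q/12$, except with probability $e^{-cR'k^2}$. This is below $1/(2n)$ after (T1). Since $k\ge T_0/2$, the address graph removes at most half of this gain. Thus
$$\operatorname{gen}(w)\ge\frac{R'k^2q}{24m}\ge\frac k{48z}\ge\frac1{96}\min\Big\{1,\frac K{T_0z}\Big\}.$$
If $R'=R$, this proves (a). Otherwise $z\le2T_0$, and the last minimum equals one. ∎

### C.4 Proof of Parts (b) and (c)

Put $\alpha=1$ for (b) and $\alpha=1/2$ for (c). Let $n_0=\lfloor\min\{n,m\}/4\rfloor$. We first analyze parameters satisfying
$$T_0kq\le n,\qquad T_0\sqrt q\le n_0,\qquad n_0R_0kq\le m,\qquad T_0R_0k^2q^\alpha\le K,\tag{11}$$
and then choose them.

**The graph and the weights.** Add $n_0$ new entities. In every active relation, add all true triplets from level $3$ to these entities. By (11), this part and the address graph each have at most $m$ triplets.

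In layer $L$, add $k$ new coordinates for each active relation. Let $W_r^{(L)}$ map into the coordinates of relation $r$ by $P/(2\sqrt k)$, and into the other new coordinates by zero. Its Frobenius norm remains at most one. In the decoder, extend $P$ by zero rows.

Fix a new tail $t$ and an active relation $r$. Let $N_\xi$ count the training triplets $(h,r,t)$ with $h\in V_\xi^3$, and put $N_*=\sum_\xi N_\xi\le kq$. On a good sample, the new coordinates of $t$ for relation $r$ are $c_{L-1}N_\xi/(2\sqrt k\,N_*)$, with $0/0=0$.

Let $\bar\xi$ be $\xi$ with its first bit flipped. Let $Q_r$ take the difference of coordinates $\xi$ and $\bar\xi$ and divide it by $2\sqrt k$. For inactive relations, take $Q_r=0$. Then $\|Q_r\|_F\le1$ and
$$y_\xi=\frac{c_{L-1}}{4k}\cdot\frac{N_\xi-N_{\bar\xi}}{N_*}.$$
None of the weights depends on the sample.

Put $u=0$ for (b) and $u=\sqrt q/100$ for (c). By (10), the margin of group $\xi$ has the sign of $N_\xi-N_{\bar\xi}$, and its absolute value is at least
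$$\gamma\,\frac{K\,|N_\xi-N_{\bar\xi}|}{\Lambda_0^CR_0k^2q}.$$
By (11), the margin exceeds $\gamma$ whenever $N_\xi-N_{\bar\xi}>u$.

**The gain.** Let $X=N_\xi-q/2$ and $X'=N_{\bar\xi}-q/2$. The pair $\{\xi,\bar\xi\}$ contributes to the relevant sum in C.2 at least
$$\Gamma=\max(X,X')\,\mathbb 1\big[|X-X'|>u\big]-|\max(X,X')|\,\mathbb 1\big[0<|X-X'|\le u\big].$$
Write $\max(X,X')=\frac12(X+X')+\frac12|X-X'|$. By the symmetry $(X,X')\mapsto(-X,-X')$ and (T5), the first term of $\Gamma$ has mean at least $\frac12(\sqrt q/2-u)$.

Every atom of $X-X'$ has probability at most $\binom{2q}q4^{-q}\le q^{-1/2}$. By Cauchy–Schwarz, the subtracted term therefore has mean at most
$$\sqrt{q/2}\,\sqrt{2u/\sqrt q}\le\sqrt q/10.$$
Hence $\mathbb E\Gamma\ge\sqrt q/8$.

There are $n_0R_0k/2$ independent copies of $\Gamma$, each sub-Gaussian at scale $O(\sqrt q)$. Their sum is at least $n_0R_0k\sqrt q/32$, except with probability $e^{-cn_0}$. This is again below $1/(2n)$ after (T1). Since $n_0\ge T_0\sqrt q$, the address graph removes at most half the gain. The error is thus at least
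$$\frac{n_0R_0k\sqrt q}{64m}.\tag{12}$$

**The parameters.** Put
$$\bar K=\frac K{8T_0},\quad\bar D=\frac m{4n_0},\quad a_1=\min\Big\{\frac R2,\bar K,\bar D\Big\},\quad x=\frac{\bar K}{a_1},\quad z=\frac{\bar D}{a_1}.$$
All five numbers are at least one, and $\bar D\le2\max\{1,m/n\}$. Choose $a_2,a_3\ge1$ from the following table.

| Range | $(a_2,a_3)$ for $\alpha=1$ | $(a_2,a_3)$ for $\alpha=1/2$ |
|---|---|---|
| $x\le z^\alpha$ | $(1,\ x)$ | $(1,\ x^2)$ |
| $z^\alpha<x<z^2$ | $(x/z,\ z^2/x)$ | $\big((x^2/z)^{1/3},\ (z^2/x)^{2/3}\big)$ |
| $x\ge z^2$ | $(z,\ 1)$ | $(z,\ 1)$ |

In every case $a_2a_3\le z$ and $a_2^2a_3^\alpha\le x$. Set
$$R_0=2\lfloor a_1\rfloor,\qquad k=2^{1+\lfloor\log_2a_2\rfloor},\qquad q=\lfloor a_3\rfloor.$$
The last two conditions in (11) follow immediately.

If $a_1<R/2$, then $x=1$ or $z=1$, so $a_2=a_3=1$. Otherwise $a_2a_3\le2\bar D/R\le4n/T$. In both cases $kq\le8n/T$, which gives the first condition. For the second, if $m\le n$ then $q\le2$ and $n_0\ge T/8$. If $m>n$, then $q\le4n/T$ and $n_0\ge n/8$. Either way, $T_0\sqrt q\le n_0$.

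The quantity (12) is at least $c\,a_2\sqrt{a_3}/z$. By the table, this is at least
$$c\min\Big\{1,\frac{\sqrt x}z\Big\}\quad\text{for (b)},\qquad c\min\Big\{1,\frac xz,\Big(\frac{\sqrt x}z\Big)^{2/3}\Big\}\quad\text{for (c)}.$$
Here $x/z=\bar K/\bar D$. If $a_1=R/2$, then $\sqrt x/z=\sqrt{\bar KR/2}\,/\bar D$. Otherwise $\sqrt x/z\ge\min\{1,\bar K/\bar D\}$.

For $m\le n$ we have $z\le2$, so both bounds are at least a positive constant. For $m>n$, substituting $\bar D\le2m/n$ and $\bar K=K/(8T_0)$ proves (b) and (c). ∎

The hidden width of this last construction is $O(k(j+R_0))$, and $k^2\le K$ by (11). It is therefore polylogarithmic when $R=2$ and $K=T$, as used in Section 4.4.
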